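\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}

\title{Short Proofs for Parallel Machine Scheduling\\ with a Single Resource per Job}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider total completion time on $m$ identical machines when each job needs one resource and each resource serves one job at a time. Janssen et al.\ proved that the SPT-\textit{available} rule is a $(2-\frac1m)$-approximation for this problem. They first showed that preemption does not help and that optimal schedules process the jobs of each resource from short to long. We give short, self-contained proofs of these three results. The structural results follow from one linear perturbation. The approximation guarantee follows, independently, from one observation about the rule. With a short additional calculation, that observation also gives the ratio $\frac43$ for every $m$, which matches their lower bound for three machines.
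\end{abstract}

\section{Introduction}
In the problem $P|\textit{partition}|\sum_j C_j$, jobs are scheduled on $m$ identical machines so as to minimize the sum of their completion times. Each job needs one specified resource, and two jobs that need the same resource may not overlap in time. Janssen, Swennenhuis, Bitar, Bosman, Gijswijt, van Iersel, Dauz\`ere-P\'er\`es and Yugma \cite{janssen} studied it as a model of photolithography, where the resources are reticles.

Without resources, the shortest processing time (SPT) rule is optimal \cite{conway}. The main algorithmic result of \cite{janssen}, their Theorem~19, is that its natural adaptation, the SPT-\textit{available} rule, is a $(2-\frac1m)$-approximation. The later overview in \cite{deppert} reports the same guarantee. The proof adapts an argument of Chekuri et al.\ \cite{chekuri}, in the tradition of Graham's analysis of list scheduling \cite{graham}. It bounds each completion time by an induction with two cases. To bound the optimum from below, it invokes the fact that optimal schedules process the jobs of each resource in SPT order (Theorem~12 of \cite{janssen}).

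That fact rests in turn on the theorem that preemption does not help (Theorem~11 of \cite{janssen}), where most of the work lies. Its proof first orders the jobs of each resource, then locates the last preemption, treats four configurations around it by separate exchanges, and iterates the last exchange. The corresponding theorem for independent jobs is due to McNaughton \cite{mcnaughton}. Du, Leung and Young \cite{du} extended it to chains of jobs, and their result also yields Theorem~11 of \cite{janssen} once the jobs of each resource have been ordered.

We reprove the approximation theorem and both structural theorems in full, without using any earlier result. In Section~\ref{sec:prop} we keep the untangling and shifting operations of \cite{janssen}, but apply them to \emph{any} two parts of a job. The cost is affine in the amount of work transferred, so we never have to determine which direction is better, and the case analysis disappears. In Section~\ref{sec:spt} we observe that the rule treats every prefix of its list in two phases: first the prefix occupies all machines, and afterwards none of its resources waits. This gives the completion time bound of \cite{janssen} in one line, and the two lower bounds need no information about the structure of optimal schedules. The proof of the main theorem is thus contained in Section~\ref{sec:spt} alone.

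Section~\ref{sec:tight} is a supplement. It uses the same two phases to prove the ratio $\frac43$, which closes the gap left open in \cite{janssen} for the ratio over all $m$. To our knowledge this bound is new. The reduction to prefixes used there is known \cite{schwiegelshohn,jaeger}, and the quadratic quantity that we compare goes back to Eastman, Even and Isaacs \cite{eastman}. Without resources, the constant $\frac43$ was obtained by Avidor, Azar and Sgall \cite{avidor} for the sum of squared loads in list scheduling, and carried over to weighted sums of job midpoints by J\"ager and Skutella \cite{jaeger}. We do not revisit the results of \cite{janssen} on unit jobs or on the hardness of related problems.

\section{Definitions}
The jobs are $1,\dots,n$, with processing times $0<p_1\le\dots\le p_n$, where ties are ordered arbitrarily. (Jobs of length zero can be completed at time $0$ and ignored.) Job $j$ uses resource $r_j$. All time intervals are half-open.

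\begin{definition}
A \emph{preemptive schedule} divides every job $j$ into finitely many \emph{parts}, of positive lengths summing to $p_j$, and gives each part a machine and an interval of that length in $[0,\infty)$. Parts with a common machine or a common resource must have disjoint intervals. The schedule is \emph{non-preemptive} if every job has one part. The completion time $C_j$ is the end of the last part of $j$, and the \emph{cost} is $\sum_j C_j$.
\end{definition}

We write $\OPT$ for the minimum cost of a non-preemptive schedule. The minimum exists: there are finitely many ways to sequence the jobs on the machines and resources, and for each it is best to start every job as early as possible. The next term is taken from \cite{janssen}.

\begin{definition}
Two parts form a \emph{tight pair} if they use the same resource and one ends exactly when the other starts.
\end{definition}

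\section{Problem Properties}\label{sec:prop}
We first show that preemption does not help. The order of the jobs on a resource then follows from a single exchange.

\begin{theorem}\label{thm:prmp}
For every preemptive schedule there is a non-preemptive schedule of no greater cost. Hence $P|\textit{partition},\textit{prmp}|\sum_j C_j$ has a non-preemptive optimal schedule.
\end{theorem}

\begin{proof}
Among the schedules that cost no more than the given one, choose $S$ with the fewest parts and, subject to this, the most tight pairs.

We may assume that each tight pair lies on one machine. Indeed, keep all intervals and reassign the machines chronologically. Of the parts starting at a given time, each one with a tight predecessor takes the machine that this predecessor has just left, and then the others take any free machines. There are enough, since at most $m$ parts run at once.

Suppose that some job has two parts $a$ and $b$. For real $\varepsilon$, add $\varepsilon$ to the length of $a$ and subtract it from the length of $b$. On each machine, keep the order of the parts and the idle time immediately before each part. Every start and end time is then an affine function of $\varepsilon$. Tight pairs stay tight, because they are adjacent on one machine. After deleting any empty part, we have a feasible schedule provided that
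\begin{enumerate}
\item[(i)] the lengths of $a$ and $b$ are nonnegative, and
\item[(ii)] whenever a part $u$ precedes a part $v$ of the same resource in $S$, the end of $u$ is still at most the start of $v$.
\end{enumerate}
These finitely many linear inequalities define a closed bounded interval of values of $\varepsilon$, containing $0$. On this interval the cost is at most $f(\varepsilon)$, the sum of the end times of the parts that finish their jobs in $S$. Since $f$ is affine, at one endpoint it is at most $f(0)$, which is the cost of $S$.

At that endpoint, an inequality whose slack depends on $\varepsilon$ holds with equality. So either a part has vanished, or all parts remain and there is an additional tight pair. Both contradict the choice of $S$.
\end{proof}

\begin{corollary}\label{cor:order}
In every optimal schedule for $P|\textit{partition}|\sum_j C_j$, if $r_i=r_j$ and $p_i<p_j$, then $C_i<C_j$.
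\end{corollary}

\begin{proof}
Otherwise $j$ runs before $i$. Process $i$ in the first $p_i$ units of the slot of $j$, and process $j$ in the rest of that slot and in the slot of $i$. This preemptive schedule costs $\OPT-(p_j-p_i)$, contradicting Theorem~\ref{thm:prmp}.
\end{proof}

\section{Shortest processing time first}\label{sec:spt}
We now turn to the approximation guarantee. Nothing from Section~\ref{sec:prop} is needed.

\begin{definition}
The SPT-\textit{available} rule acts at time $0$ and at every completion time, after all jobs ending then have released their machines and resources. As long as a machine is free and some unstarted job has a free resource, it starts the lowest-numbered such job.
\end{definition}

The definition in \cite{janssen} also prescribes which free machine is used, but this has no effect on start times. Let $C_j^G$ be the completion time of job $j$ under the rule, and let $\ALG=\sum_j C_j^G$. As in \cite{janssen}, we compare $C_j^G$ with
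\[
P_j=\sum_{i\le j}p_i \qquad\text{and}\qquad k_j=\sum_{i\le j,\ r_i=r_j}p_i .
\]

\begin{lemma}\label{lem:phases}
Fix $j$ and call the jobs $1,\dots,j$ \emph{short}. In the schedule of the rule, let $\tau$ be the first time at which some machine is not processing a short job, and let $x_r$ be the amount of short work on resource $r$ that remains at time $\tau$. Then $P_j=m\tau+\sum_r x_r$, and the remaining short work on $r$ is processed exactly during $[\tau,\tau+x_r)$.
\end{lemma}

\begin{proof}
The equation holds because all machines do short work until $\tau$. The jobs of one resource start in list order, so it remains to show that from $\tau$ on, every resource with short work left is in use.

This holds at $\tau$, since otherwise the rule would have given a short job to the machine that lacks one. It is preserved whenever jobs finish: only the resources just released can start a short job, equally many machines are released, and short jobs have priority.
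\end{proof}

\begin{theorem}\label{thm:main}
The SPT-\textit{available} rule satisfies $\ALG\le(2-\frac1m)\OPT$ on every instance of $P|\textit{partition}|\sum_j C_j$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:phases} to $j$ and put $x=x_{r_j}$. Since $m\tau+x\le P_j$ and $x\le k_j$,
\begin{equation}\label{eq:job}
C_j^G\le\tau+x=\tfrac1m(m\tau+x)+\bigl(1-\tfrac1m\bigr)x\le\tfrac1m P_j+\bigl(1-\tfrac1m\bigr)k_j .
\end{equation}
In any schedule, the first $h$ jobs to finish have total length at least $P_h$, so the $h$th completion time is at least $P_h/m$. Likewise, the $h$th completion time on a resource is at least the total length of its $h$ shortest jobs. Therefore
\[
\tfrac1m\sum_j P_j\le\OPT \qquad\text{and}\qquad \sum_j k_j\le\OPT .
\]
Summing \eqref{eq:job} over $j$ proves the theorem.
\end{proof}

\section{The tight ratio}\label{sec:tight}
Lemma~\ref{lem:phases} says more than Theorem~\ref{thm:main} requires. We recall the lower bound of \cite[Lemma~16]{janssen} and then match it.

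\begin{example}\label{ex:tight}
Let $m=3$ and let $c$ be even. The list consists of $3c$ unit jobs with private resources, followed by $3c$ unit jobs with one common resource. (Lengthening the latter slightly forces this order.) The rule starts the second group at time $c$ and has cost $9c^2+3c$. Giving the second group one machine from the start, and splitting the first group evenly over the other two, costs $\frac{27}{4}c^2+3c$. The ratio of these costs tends to $\frac43$.
\end{example}

For the upper bound we charge each unit of work the time at which it is done.

\begin{definition}
The \emph{moment} of a portion of the work in a schedule is $\int_0^\infty t\,N(t)\,dt$, where $N(t)$ is the number of machines processing that portion at time $t$.
\end{definition}

Moments add over disjoint portions, and an uninterrupted job $i$ has moment $p_i(C_i-p_i/2)$. Suppose that $v$ units of work are done on at most $q$ machines at a time, none before time $s$. The first $y$ of these units cannot be finished before $s+y/q$, so the moment is at least
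\begin{equation}\label{eq:moment}
\int_0^v\Bigl(s+\frac yq\Bigr)dy=sv+\frac{v^2}{2q}.
\end{equation}

\begin{theorem}\label{thm:tight}
The SPT-\textit{available} rule satisfies $\ALG\le\frac43\OPT-\frac16\sum_j p_j$ on every instance of $P|\textit{partition}|\sum_j C_j$.
\end{theorem}

\begin{proof}
Fix an optimal non-preemptive schedule. Let $F_j^G$ and $F_j^*$ be the total moment of jobs $1,\dots,j$ under the rule and in this schedule, respectively. For a given $j$, take $\tau$ and $x_r$ from Lemma~\ref{lem:phases} and put $X=\sum_r x_r$. The lemma gives
\[
F_j^G=\frac{m\tau^2}{2}+\tau X+\frac12\sum_r x_r^2 .
\]

In the optimal schedule, mark the last $x_r/2$ units of short work on each resource $r$. This resource has at least $x_r$ units of short work and is used by one machine at a time, so its marked work starts no earlier than $x_r/2$. By \eqref{eq:moment} with $q=1$, that work has moment at least $\frac38x_r^2$. The unmarked short work amounts to $m\tau+X/2$ in total, and to it we apply \eqref{eq:moment} with $q=m$ and $s=0$. Hence
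\[
F_j^*\ \ge\ \frac{(m\tau+X/2)^2}{2m}+\frac38\sum_r x_r^2
\ =\ \frac34F_j^G+\frac{(m\tau-X)^2}{8m}\ \ge\ \frac34F_j^G .
\]

Now put $\lambda_j=1/p_j-1/p_{j+1}$ for $j<n$ and $\lambda_n=1/p_n$. These numbers are nonnegative and satisfy $\sum_{j\ge i}\lambda_j=1/p_i$. In both schedules we therefore have
\[
\sum_j\lambda_j\sum_{i\le j}p_i\Bigl(C_i-\frac{p_i}{2}\Bigr)=\sum_i C_i-\frac{P_n}{2}.
\]
Summing the inequalities $F_j^G\le\frac43F_j^*$ with the weights $\lambda_j$ gives $\ALG-\frac12P_n\le\frac43\bigl(\OPT-\frac12P_n\bigr)$, which is the claim.
\end{proof}

\section{Conclusion}
The $(2-\frac1m)$ guarantee of \cite{janssen} follows from the two phases of Lemma~\ref{lem:phases} and two counting bounds. The structural theorems follow separately, by transferring work between two parts of a job. By Theorem~\ref{thm:tight} and Example~\ref{ex:tight}, the worst-case ratio of the SPT-\textit{available} rule, taken over all numbers of machines, is exactly $\frac43$. We have not determined the exact ratio for every fixed $m$, and our arguments do not settle the conjecture of \cite{janssen} that $P|\textit{partition}|\sum_j C_j$ is $\mathcal{NP}$-hard.

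\end{document}
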